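# Trust region algorithms with classical radius updates have worst-case convergence exponent three on convex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case convergence exponent of the trust region affine scaling algorithm, and of the unconstrained trust region Newton method, on smooth convex problems with bounded level sets. The algorithms use exact Hessians and a ratio test with fixed thresholds. The radius may follow any rule that changes it by a bounded factor, reduces it after a rejected step and does not reduce it after a very successful one. If the third derivative is locally Lipschitz, the objective values approach their limit at the rate $\mathcal O(k^{-3})$. Neither more smoothness nor a better rule of this kind improves the exponent. For each choice of the algorithmic constants we construct one convex polynomial of degree 34 on which every affine scaling run, started with a small radius in a suitable open set, has error of exact order $k^{-3}$. For the unconstrained method we obtain lower bounds $k^{-3-\epsilon}$ in the same way. Finally, on certain convex quartics in $n$ variables the unconstrained method needs $2^{n/10}$ iterations to halve the error, even if the radius may be enlarged arbitrarily or is chosen optimally at each step.

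*Keywords:* Trust region method; Affine scaling algorithm; Convex polynomial; Rate of convergence; Degenerate minimizer

## 1. Introduction

The second order affine scaling (AS) algorithm of Dikin and Zorkaltsev [5] and Ye and Tse [16] minimizes a quadratic function over a sequence of ellipsoids inscribed in a polyhedron. On quadratic programs that are bounded below, its objective values converge linearly, even without convexity (Tseng [15]). Monteiro and Wang [11] extended the algorithm to nonlinear objectives by letting a trust region ratio test control the size of the ellipsoid. They proved linear convergence for convex or concave objectives whose Hessian has the same null space at all feasible points. The convex members of this class had been studied by Sun [14]. Their theorem leaves open how fast the algorithm is on a general smooth convex objective.

The same question arises for the ordinary trust region Newton method [3,12]. For polynomials one might expect a linear rate, since Newton's method is linearly convergent at many singular solutions [4]. Karimireddy, Stich and Jaggi [10] obtain such a rate under a stability condition on the Hessian. Without conditions of this type, Jiang et al. [9] prove the rate $\mathcal O(k^{-2})$ for a regularized trust region method when the Hessian is Lipschitz. Sirotenko [13] analyzes the classical ratio test for Hölder continuous Hessians, where the best exponent is again 2. Doikov, Mishchenko and Nesterov [6] obtain $\mathcal O(k^{-3})$ for a gradient regularized Newton method when the third derivative is Lipschitz.

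Several examples of poor behavior of Newton-type methods are known, due to Cartis, Gould and Toint [2], Jarre and Toint [8] and Bolte and Pauwels [1]. They are assembled piece by piece, which is not possible for a polynomial.

In this paper we show that the exponent of the classical algorithms is exactly 3. Our results concern Algorithm 1 of Section 2, which has fixed acceptance thresholds, changes the radius by bounded factors, and otherwise leaves the update largely free.

1. For convex objectives with locally Lipschitz third derivative and a bounded level set, the objective values converge to their limit as $\mathcal O(k^{-3})$ (Theorem 3.2). The proof is short and adapts the main idea of Ref. [6].

2. Given the constants of the algorithm, a single convex polynomial forces the rate $k^{-3}$ on *all* admissible radius rules for the AS algorithm. This holds for every sufficiently small initial radius and a corresponding open set of starting points. In the unconstrained case the same construction gives $k^{-3-\epsilon}$ (Theorem 5.3). This is our main result. The Hessian of the polynomial is positive definite except at the minimizer, so the linear rate of Ref. [11] can be lost when its hypothesis fails at one point.

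3. Arbitrary enlargements of the radius do not make the unconstrained method efficient, and neither does the best radius at each step. Both variants need exponentially many iterations on certain convex quartics with coefficients of $\mathcal O(n)$ bits (Theorem 5.4).

The lower bounds rest on one construction. We build a convex quartic valley in which the Newton steps sustain a pulse that travels around a ring of transversal variables. At each iteration the pulse brings one further variable to a point where its curvature almost vanishes and its slope does not. A large step overshoots in that variable and is rejected. A small step is so accurate that the radius may not be reduced. The radius is therefore confined to a fixed interval, and no radius in that interval disturbs the pulse. A weighted homogenization then places copies of the valley at all small scales inside one polynomial. The dimension is large, and we do not try to optimize it.

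Section 2 states the algorithm, and Section 3 proves the upper bound. Section 4 constructs the quartic, and Section 5 derives the lower bounds. Appendix A contains the proof of the main technical lemma.

We write $\|\cdot\|$ for the Euclidean norm and $X=\operatorname{diag}(x)$. The nonnegative and positive orthants are $\mathbb R^n_+$ and $\mathbb R^n_{++}$.

## 2. Description of the algorithm and preliminary results

We treat two cases together. In the *AS case* the problem is

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal P\equiv\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},\tag{1}$$

where the equality constraints may be absent. The starting point $x^0\in\mathcal P$ is positive, and the trust region is
$$\mathcal T(x,\beta)\equiv\{d\mid Ad=0,\ \|X^{-1}d\|\le\beta\}.$$
In the *Euclidean case*, $\mathcal P=\mathbb R^n$ and $\mathcal T(x,\beta)\equiv\{d\mid\|d\|\le\beta\}$. The optimal value is denoted by $f^*$.

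**Assumption 1.** $f:\mathbb R^n\to\mathbb R$ is convex and has a locally Lipschitz third derivative.

**Assumption 2.** The set $\mathcal L\equiv\{x\in\mathcal P\mid f(x)\le f(x^0)\}$ is bounded.

The model and the ratio at the $k$th iteration are

$$q_k(d)\equiv\nabla f(x^k)^{\mathrm T}d+\tfrac12d^{\mathrm T}\nabla^2f(x^k)d,\qquad r_k\equiv\frac{f(x^k)-f(x^k+d^k)}{-q_k(d^k)}.$$

**Algorithm 1.** Let $0<\theta_1\le\theta_2<1$, $\Gamma>1$, $\omega\in[1/\Gamma,1)$ and $0<\beta_0\le\bar\beta$ be given. In the AS case $\bar\beta<1$, while in the Euclidean case $\bar\beta=\infty$ is allowed.

For $k=0,1,2,\dots$

- (a) Choose $\tilde\beta_k\in[\beta_k/\Gamma,\min(\Gamma\beta_k,\bar\beta)]$, and let $d^k$ minimize $q_k$ over $\mathcal T(x^k,\tilde\beta_k)$.
- (b) If $r_k\le\theta_1$, set $x^{k+1}=x^k$ and choose $\beta_{k+1}\in[\beta_k/\Gamma,\omega\beta_k]$.
- (c) If $r_k>\theta_1$, set $x^{k+1}=x^k+d^k$ and choose $\beta_{k+1}\in[\beta_k/\Gamma,\min(\Gamma\beta_k,\bar\beta)]$, with $\beta_{k+1}\ge\beta_k$ if $r_k>\theta_2$.

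An iteration of type (c) is *successful*. A *run* is any sequence consistent with these rules, however the choices are made. The algorithm of Ref. [11] with exact Hessians is a special case, with $\theta_1=1/4$, $\theta_2=3/4$, $\omega=1/2$, $\beta_0=\bar\beta$ and $\Gamma$ large enough. If $q_k(d^k)=0$ then $x^k$ is optimal, so we assume that this never happens.

**Proposition 2.1.** *The following statements hold:*

- (a) *$\{f(x^k)\}$ is nonincreasing and $\{x^k\}\subseteq\mathcal L$;*
- (b) *$-q_k(d^k)\ge\frac12(d^k)^{\mathrm T}\nabla^2f(x^k)d^k$;*
- (c) *if $\beta_{k+1}<\beta_k$, then $r_k\le\theta_2$ and $\beta_{k+1}\ge\tilde\beta_k/\Gamma^2$.*

*Proof.* Statements (a) and (c) are immediate. The function $t\mapsto q_k(td^k)$ attains its minimum over $[0,1]$ at $t=1$. Its derivative there is thus nonpositive, which gives (b). □

Let $L$ be a Lipschitz constant of $\nabla^3f$ on the set of points within distance 1 of $\mathcal L$. The next estimate is due to Nesterov (see Section 1.3 of Ref. [6]).

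**Lemma 2.2.** *If $\tau\ge1$ and $\|d\|\le1/\tau$, then*
$$|f(x^k+d)-f(x^k)-q_k(d)|\le\frac1{6\tau}d^{\mathrm T}\nabla^2f(x^k)d+\frac{\tau L}8\|d\|^4.$$

*Proof.* By convexity,
$$0\le d^{\mathrm T}\nabla^2f(x^k\pm\tau d)d\le d^{\mathrm T}\nabla^2f(x^k)d\pm\tau\nabla^3f(x^k)[d]^3+\tfrac12L\tau^2\|d\|^4 .$$
This bounds $|\nabla^3f(x^k)[d]^3|$. Insert the bound into the third order Taylor formula, whose remainder is at most $L\|d\|^4/24$. □

Put $\hat f\equiv\lim_kf(x^k)$ in the AS case and $\hat f\equiv f^*$ in the Euclidean case. The AS part of the next lemma is essentially Lemma 4.9 of Ref. [11].

**Lemma 2.3.** *There are $D>0$ and $\bar k$ such that, for each $k\ge\bar k$, some $\hat x^k\in\mathcal P$ satisfies $f(\hat x^k)=\hat f$ and $\hat x^k-x^k\in\mathcal T(x^k,D)$.*

*Proof.* In the Euclidean case take $D$ larger than the diameter of $\mathcal L$. In the AS case, every subsequence of $\{x^k\}$ has a further subsequence converging to some $\hat x$ with $f(\hat x)=\hat f$. Along it, $\|X_k^{-1}(\hat x-x^k)\|^2$ tends to the number of zero components of $\hat x$. Hence $D=\sqrt n+1$ fails for only finitely many $k$. □

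## 3. The upper bound

In this section we show that the radius stays above a multiple of $\Delta_k^{1/3}$, where $\Delta_k\equiv f(x^k)-\hat f$. We may suppose that $\Delta_k>0$ for all $k$. Define
$$\pi_k(\beta)\equiv-\min\{q_k(d)\mid d\in\mathcal T(x^k,\beta)\},$$
which is nondecreasing in $\beta$.

**Lemma 3.1.** *Suppose Assumptions 1 and 2 hold. There is $c_1>0$ such that, for $k\ge\bar k$:*

- (a) *$\pi_k(\beta)\ge\beta\Delta_k/(4D)$ whenever $0<\beta\le c_1\Delta_k^{1/3}$;*
- (b) *$r_k>\theta_2$ whenever $\tilde\beta_k\le c_1\Delta_k^{1/3}$.*

*Proof.* Since $\mathcal L$ is bounded, there is $C_0$ with $\|d\|\le C_0\beta$ on $\mathcal T(x^k,\beta)$. Let $\tau=1/(1-\theta_2)$, and require $c_1\Delta_0^{1/3}\le\min\{D,1/(\tau C_0)\}$.

For (a), put $d=(\beta/D)(\hat x^k-x^k)$. Convexity gives $f(x^k+d)-f(x^k)\le-\beta\Delta_k/D$. Applying Lemma 2.2 with parameter 1, we obtain
$$2q_k(d/2)\le\nabla f(x^k)^{\mathrm T}d+\tfrac13d^{\mathrm T}\nabla^2f(x^k)d\le-\frac{\beta\Delta_k}D+\frac{LC_0^4\beta^4}8 .$$
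This proves (a) if $c_1$ is small.

For (b), Lemma 2.2, Proposition 2.1(b) and part (a) give
$$|1-r_k|\le\frac1{3\tau}+\frac{\tau LC_0^4Dc_1^3}2 .$$
The right side is less than $1-\theta_2$ if $c_1$ is small. □

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold. Then every run of Algorithm 1 satisfies $f(x^k)-\hat f=\mathcal O(k^{-3})$.*

*Proof.* Let $c_2=\min\{\beta_{\bar k}\Delta_{\bar k}^{-1/3},c_1/\Gamma^2\}$. By Proposition 2.1(c), Lemma 3.1(b) and induction, $\beta_k\ge c_2\Delta_k^{1/3}$ for $k\ge\bar k$. At a successful iteration $k\ge\bar k$ we therefore have
$$\Delta_k-\Delta_{k+1}\ge\theta_1\pi_k\big(c_2\Delta_k^{1/3}/\Gamma\big)\ge c_3\Delta_k^{4/3}$$
with $c_3>0$. Hence $\Delta_{k+1}^{-1/3}\ge\Delta_k^{-1/3}+c_3/3$.

If $s$ of the iterations $\bar k,\dots,k-1$ are successful, it follows that
$$\Delta_k^{-1/3}\ge c_3s/3\qquad\text{and}\qquad c_2\Delta_k^{1/3}\le\beta_k\le\beta_{\bar k}\Gamma^s\omega^{k-\bar k-s}.$$
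Fix $\epsilon\in(0,1)$ with $\Gamma^\epsilon\omega^{1-\epsilon}<1$. When $s\ge\epsilon(k-\bar k)$, the first inequality gives the result. Otherwise the second gives an exponentially small bound. □

For the algorithm of Ref. [11], Theorem 3.14 of that paper shows that $\hat f=f^*$ when $AX^2A^{\mathrm T}$ is invertible on $\mathcal P$.

## 4. A convex quartic that confines the radius

This section has two subsections. The first defines a convex quartic and describes its regularized Newton steps. The second adds a valley direction and evaluates the ratio test.

Constants $\Lambda\ge2$ and $\bar\sigma\ge1$ are fixed. The integer $N$ is a large multiple of 8, and
$$S\equiv2^{N/4},\qquad\delta\equiv S^{-3/4}.$$
The symbols $\mathcal O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They may depend on fixed constants, but are uniform in all indices, points and steps.

### 4.1. The quartic and its regularized Newton steps

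Indices are taken modulo $N$. We call $-3,-2,-1,0$ the *head* and $1,\dots,N-4$ the *tail*. For $y,w\in\mathbb R^N$, and parameters $\xi$ and $\kappa>0$ specified below, define
$$E_j(y)\equiv y_j-\tfrac23y_{j-1},\qquad z_j(y)\equiv\frac{E_{j+3}(y)+\xi E_{j+2}(y)}S,$$
$$\varphi(s,z)\equiv\frac{(s+z)^4+(s-z)^4}8=\frac{s^4}4+\frac32s^2z^2+\frac{z^4}4,$$
$$\Phi(y,w)\equiv\sum_j\Big[\varphi(y_j,z_j(y))+\varphi(w_j,z_j(y))-y_j-w_j+\frac\kappa2y_j^2\Big].\tag{2}$$
The quartic $\Phi$ is convex, coercive and invariant under cyclic shifts of the index. Also $\Phi\ge-3N/2$.

A Newton step for $\varphi(s,z)-s$ in the variable $s$, during which $z$ moves to $z'$, takes $s$ to
$$\Psi(s,z,z')\equiv\frac{1+2s^3-6sz(z'-z)}{3s^2+3z^2}.$$
When $z=0$ this is $\psi(s)\equiv\frac23s+\frac1{3s^2}$. The function $\psi$ is at least 1 on $(0,\infty)$ and increasing on $[1,\infty)$. It satisfies $\psi(1)=1$, $\psi'(1)=0$, and $|\psi'|\le2/3$ on $[0.9,\infty)$.

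A suitable signal $z$ moves $s$ from its rest point 1 to the flat point 0. Indeed, the function
$$g(\xi)\equiv1+2(\tfrac32-\xi)^3+6\xi^2(\tfrac32-\xi)$$
has $g(3/2)>0>g(2)$ and $g'<0$ on $[3/2,2]$. Let $\xi_0$ be its root in that interval, and put
$$(p_{-3},p_{-2},p_{-1},p_0)\equiv(1,1,\tfrac32-\xi_0,0),\qquad(\zeta_{-3},\zeta_{-2},\zeta_{-1},\zeta_0)\equiv(0,1,\xi_0,0).$$
Then
$$p_{j+1}=\Psi(p_j,\zeta_j,\zeta_{j+1}),\qquad j=-3,-2,-1.\tag{3}$$

In the dynamics below, $y_0$ jumps from the flat point to about $1/\kappa\approx S$ and then decays under $\psi$. The jump creates the signal that prepares the next variables. The vector $w$ follows the same signal, but the size of its jump is set by the trust region.

For tail indices define $\hat y_1=S$, $\hat w_1=\bar\sigma S$, $\hat y_{j+1}=\psi(\hat y_j)$ and $\hat w_{j+1}=\psi(\hat w_j)$. We have
$$\max\{1,(\tfrac23)^{j-1}S\}\le\hat y_j\le1+(\tfrac23)^{j-1}S,\qquad1\le\hat w_j\le1+(\tfrac23)^{j-1}\bar\sigma S.\tag{4}$$
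In particular, $\hat y_{N-4}$ and $\hat w_{N-4}$ equal $1+o(\delta)$. Given numbers $c_{-3},c_{-2},c_{-1}$, and with $c_0=0$, let $K(\bar\sigma)$ be the box defined by
$$\begin{aligned}&|y_j-\hat y_j|\le\delta,&&1-\delta\le w_j\le\hat w_j+\delta&&(j\text{ in the tail}),\\&|y_j-p_j-c_j/S|\le N^{j+4}S^{-3/2},&&|w_j-p_j|\le N^{j+4}/S&&(j=-3,\dots,0).\end{aligned}\tag{5}$$

Introduce the variable $u=(S^{-2}y,w)\in\mathbb R^{2N}$ and put $G(u)\equiv\Phi(y,w)$. For $\nu\ge0$, a *$\nu$-step* at $u$ is a solution $d$ of
$$(\nabla^2G(u)+\nu I)d=-\nabla G(u).$$
We write $u+d=(S^{-2}y^+,w^+)$, and denote the shifted point by $y'_{j+1}\equiv y_j^+$, $w'_{j+1}\equiv w_j^+$.

**Lemma 4.1.** *There are absolute constants $c_\xi,c_\kappa,c_{-3},c_{-2},c_{-1}$ with the following property. Let $\xi$ and $\kappa$ be integer multiples of $S^{-3}$ nearest to $\xi_0+c_\xi/S$ and $1/S-c_\kappa/S^2$, respectively. For large $N$, every $\nu$-step with $0\le\nu\le2\Lambda/S$ from a point $(y,w)\in K(\bar\sigma)$ satisfies:*

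- (a) *$(y',w')$ obeys all inequalities in (5) strictly, except possibly the upper bound on $w'_1$;*
- (b) *$w'_1=(1+o(1))/(\nu+h)$, where $h\equiv3w_0^2+3z_0(y)^2=\mathcal O(N^8/S^2)$;*
- (c) *$y_j^+=\psi(y_j)+\mathcal O(1/S)$ and $w_j^+=\psi(w_j)+\mathcal O(1/S)$ in the tail;*
- (d) *$z_j(y)$ and $z_j(y^+)$ are $\mathcal O(1)$ for all $j$, and $\mathcal O(1/S)$ for $0\le j\le N-4$.*

The proof is in Appendix A. From now on $\xi$ and $\kappa$ have these values. They do not depend on $\Lambda$ or $\bar\sigma$.

**Lemma 4.2.** *In the setting of Lemma 4.1, put $W\equiv w'_1/S$ and $U\equiv S^{-4}\sum_{j=1}^{N-4}(y_j^4+w_j^4)$. Let $\pi$ be the decrease of the quadratic model of $G$ along $d$. Then*
$$U\le\tfrac{81}{65}(1+\bar\sigma^4)+o(1),\qquad S^{-4}G(u)=\tfrac14U+o(1),\qquad\|d\|=\mathcal O(S(1+W)),$$
$$S^{-4}[G(u)-G(u+d)]=\tfrac{65}{324}U-\tfrac14(1+W^4)+o(1+W^4),\qquad S^{-4}\pi=\tfrac16U+o(1+W).$$

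*Proof.* The bounds on $U$ and $\|d\|$ follow from (4), (5) and Lemma 4.1.

Let $s$ be $y_j$ or $w_j$ with $j$ in the tail. Its contribution to (2) is $s^4/4+\mathcal O(\hat y_j)$ before the step. It moves to $\frac23s+\mathcal O(1)$, after which its contribution is $\frac{16}{81}s^4/4+\mathcal O(\hat y_j^3)$. The errors sum to $\mathcal O(S^3)$. Head variables contribute $\mathcal O(1)$, except that $y_0^+=S+o(1)$ and $w_0^+=WS$ together contribute $S^4[\frac14(1+W^4)+o(1+W^4)]$. This proves both formulas for $G$.

Finally, $\pi=\frac12d^{\mathrm T}\nabla^2G(u)d+\nu\|d\|^2$, and the Hessian form of $\varphi$ is
$$3(s^2+z^2)(ds^2+dz^2)+12sz\,ds\,dz.$$
A tail variable thus contributes $s^4/6+\mathcal O(\hat y_j^3)$ to $\pi$. The variable $w_0$ contributes $\mathcal O((\nu+h)(WS)^2)=\mathcal O(WS)$, by Lemma 4.1(b). The other head variables contribute $\mathcal O(S)$. □

### 4.2. The ratio test

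Choose an integer $\gamma_0\ge3$, and then $\lambda_*>1$, such that
$$(1-\theta_2)\gamma_0^2\ge\Lambda,\qquad\lambda_*^3\ge\frac{16\gamma_0^2}{\theta_1},\qquad\Big(1-\frac{4\theta_1}5\Big)(\lambda_*+1)^4\le\Big(1-\frac{\theta_1}2\Big)\lambda_*^4.\tag{6}$$
Let $\mathcal K(\bar\sigma)$ be the set of $u$ for which some cyclic shift of $(y,w)$ lies in $K(\bar\sigma)$. Put $\mathcal K\equiv\mathcal K(\lambda_*+1)$. This set is compact and has nonempty interior.

With $\gamma\equiv\gamma_0S^{3/2}$, consider
$$F(u,v)\equiv G(u)+\gamma'v+\tfrac12\alpha v^2,\qquad|\gamma'/\gamma-1|\le1/N,\quad0\le\alpha\le\gamma^2S^{-5}.\tag{7}$$

**Proposition 4.3.** *Let $N$ be large and $u\in\mathcal K$. Let $(d,e)$ be a Euclidean trust region step for $F$ at $(u,0)$ with radius $\lambda\gamma S$, and let $r$ be its ratio. If $1/\Lambda\le\lambda\le\frac12\sqrt S$, then $e<0$ and:*

- (a) *$\lambda\le1$ implies $r>\theta_2$;*
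- (b) *$\lambda\ge\lambda_*$ implies $r<\theta_1$;*
- (c) *$\lambda\le\lambda_*$ implies $u+d\in\operatorname{int}\mathcal K$.*

*Moreover:*

- (d) *if $\alpha=\gamma^2S^{-5}$ and $\lambda>\frac12\sqrt S$, then $r<0$.*

*Proof.* By symmetry we may assume that $(y,w)\in K(\lambda_*+1)$. The optimality conditions give a multiplier $\nu\ge0$ such that $d$ is a $\nu$-step and $e=-\gamma'/(\nu+\alpha)$. The constraint is active if $\nu>0$.

Write $\nu=1/(\sigma S)$. For $1/(2\Lambda)\le\sigma\le\sqrt S$, both $h$ and $\alpha$ are $o(\nu)$. Hence $W=\sigma(1+o(1))$ and $\|(d,e)\|=\sigma\gamma S(1+o(1))$. The length of the step increases with $\sigma$. It follows that $\sigma=\lambda(1+o(1))$ when $1/\Lambda\le\lambda\le\frac12\sqrt S$, and that $\nu\le3S^{-3/2}$ for larger $\lambda$.

In the first range, the variable $v$ adds $\gamma_0^2\lambda S^4(1+o(1))$ to both the actual and the predicted reduction. By Lemma 4.2,
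$$S^{-4}\,\mathrm{ared}=\gamma_0^2\lambda+\tfrac{65}{324}U-\tfrac14(1+\lambda^4)+o(1+\lambda^4),\qquad S^{-4}\,\mathrm{pred}=\gamma_0^2\lambda+\tfrac16U+o(1+\lambda).\tag{8}$$

If $\lambda\le1$, then (6) and $65/324>1/6$ give $S^{-4}(\mathrm{ared}-\theta_2\,\mathrm{pred})\ge\frac12+o(1)$. This proves (a).

Next, $(\frac{65}{324}-\frac{\theta_1}6)\frac{81}{65}\le\frac14(1-\frac45\theta_1)$. For $\lambda\ge\lambda_*$, the bound on $U$ and (6) therefore give
$$S^{-4}(\mathrm{ared}-\theta_1\,\mathrm{pred})\le\gamma_0^2\lambda-\frac{\theta_1}8\lambda^4+o(\lambda^4)\le-\frac{\theta_1}{16}\lambda^4+o(\lambda^4).$$
This proves (b).

If $\lambda\le\lambda_*$, then $W<\lambda_*+1$, and (c) follows from Lemma 4.1(a).

In case (d), Lemma 4.1(b) gives $W\ge\sqrt S/4$. So $G$ increases by at least a positive multiple of $S^6$, while the terms in $v$ decrease by at most $\gamma'^2/(2\alpha)\le S^5$. □

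## 5. The lower bounds

In this section $\theta_1$, $\theta_2$ and $\Gamma$ are given, and we apply Section 4 with $\Lambda=2\Gamma^3$.

### 5.1. One polynomial for all radius rules

Fix $N$ so large that Proposition 4.3 holds and $\Lambda\lambda_*\le\frac12\sqrt S$. Take $F(u,v)=G(u)+\gamma v$. Let $\Omega$ be a closed ball containing all points within distance $2\Lambda\lambda_*\gamma S$ of $\mathcal K\times\{0\}$. We first note that the confinement survives small perturbations.

**Lemma 5.1.** *There is $\varepsilon\in(0,\frac12)$ with the following property. Suppose that $\|\tilde F-F\|_{C^2(\Omega)}\le\varepsilon$, $\|J-I\|\le\varepsilon$, $u\in\mathcal K$ and $\lambda\in[1/\Lambda,\Lambda\lambda_*]$. Let $(d,e)$ minimize the quadratic model of $\tilde F$ at $(u,0)$ subject to $\|J(d,e)\|\le\lambda\gamma S$. Then $e\le-\varepsilon$, the predicted reduction is positive, and the ratio for $\tilde F$ satisfies (a) and (b) of Proposition 4.3. If $\lambda\le\lambda_*$, the $\varepsilon$-ball around $u+d$ lies in $\mathcal K$.*

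*Proof.* Otherwise there are counterexamples with $\varepsilon\to0$, all violating the same conclusion. Pass to a subsequence along which $u$, $\lambda$ and $(d,e)$ converge. The limit is a Euclidean trust region step for $F$, and its predicted reduction is positive because $\gamma>0$. The hypotheses in Proposition 4.3(a)–(c) are closed conditions and the conclusions are open ones. This gives a contradiction. □

Put $\bar G(u)\equiv G(u)+\varepsilon_1(\|u\|^2+\|u\|^4)$, with $\varepsilon_1>0$ so small that the added term has $C^2(\Omega)$ norm at most $\varepsilon/2$. Then
$$\nabla^2\bar G(u)\succeq2\varepsilon_1(1+\|u\|^2)I.\tag{9}$$
In the AS case let $m=8$ and $\iota=1$. In the Euclidean case let $m\ge9$ be odd and $\iota=0$. The number $\ell\equiv3m+1-\iota$ is even in both cases. Define
$$P_0(u,t)\equiv\frac\gamma\ell t^\ell+t^{4m}\bar G(u/t^m)+t^2\|u\|^4,\qquad P(u,t)\equiv P_0(u,t)+C_1(\|u\|^2+t^2)^{2m+1}.\tag{10}$$
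These are polynomials because $\bar G$ has degree four.

**Lemma 5.2.** *If $C_1$ is large, then $\nabla^2P$ is positive definite away from the origin. Hence $P$ is convex, and the origin is its only minimizer.*

*Proof.* Let $\varrho=\|u\|+|t|^m>0$. By (9), the $uu$ block of $\nabla^2P_0$ is at least $\varepsilon_1\varrho^2I$. Expanding $\bar G$ into homogeneous parts gives, near the origin,
$$\|\partial_t\nabla_uP_0\|=\mathcal O(|t|^{m-1}\varrho^2+|t|\|u\|^3),\qquad\partial_t^2P_0=\gamma(\ell-1)t^{\ell-2}+2\|u\|^4+\mathcal O(|t|^{m-2}\varrho^3).$$
Since $|t|^m\le\varrho$, the Schur complement of the $uu$ block is at least
$$\gamma(\ell-1)t^{\ell-2}+2\|u\|^4-C\big(|t|^{m-2}\varrho^3+t^2\|u\|^4\big)$$
for some $C$. By Young's inequality, $C|t|^{m-2}\varrho^3\le\|u\|^4+C'|t|^{4m-8}$ for $|t|\le1$. As $4m-8>\ell-2$, the Schur complement is positive in a punctured ball around the origin.

The polynomial $P_0$ has degree at most $4m$. The Hessian of the last term in (10) is at least $C_1\|(u,t)\|^{4m}I$. For large $C_1$ it therefore dominates $\nabla^2P_0$ outside that ball. Finally, $P$ and $\nabla P$ vanish at the origin. □

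We can now prove the main result.

**Theorem 5.3.** *For given $\theta_1,\theta_2,\Gamma$ there is a dimension $n$ for which the following statements hold.*

*(a) There are a convex polynomial $f$ of degree 34 and a number $\beta^*>0$ with these properties. The polynomial has a unique minimizer $x^*$, which lies in $\mathbb R^n_+$, and $\nabla^2f(x)$ is positive definite for $x\ne x^*$. For each $\beta_0\in(0,\beta^*]$ there is a nonempty open subset of $\mathbb R^n_{++}$ from which every AS run of Algorithm 1 on $\min\{f(x)\mid x\ge0\}$ satisfies*
$$ck^{-3}\le f(x^k)-f^*\le Ck^{-3},\qquad\|x^k-x^*\|\ge ck^{-1/8}\qquad(k\ge1)$$
*for some $c,C>0$.*

*(b) For each odd $m\ge9$ there is a convex polynomial $f$ of degree $4m+2$, with a unique minimizer and positive definite Hessian elsewhere, such that the following holds. For each sufficiently small $\beta_0$ there is a nonempty open set from which every Euclidean run of Algorithm 1 satisfies*
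$$f(x^k)-f^*\ge ck^{-3-4/(m-1)}\qquad(k\ge1)$$
*for some $c>0$.*

*Proof.* Let $n=2N+1$ and $f(x)=P(u,t)$. Here $x=(\mathbf 1+u,t)$ in case (a), where $\mathbf 1$ is the vector of ones, and $x=(u,t)$ in case (b). Then $f^*=0$, and Assumptions 1 and 2 hold.

*Rescaling.* For $t>0$ define
$$F_t(\hat u,v)\equiv t^{-4m}\Big[P\big(t^m\hat u,\ t+t^{m+\iota}v\big)-\frac\gamma\ell t^\ell\Big].$$
Since $\ell-1+m+\iota=4m$, we have $F_t\to\bar G(\hat u)+\gamma v$ in $C^2(\Omega)$ as $t\downarrow0$.

At a point with $u=t^m\hat u$, write a step as $(t^md,t^{m+\iota}e)$. The trust region of radius $\beta$ becomes $\|J(d,e)\|\le\beta/t^m$. In case (b), $J=I$. In case (a), $J$ is diagonal, with entries $(1+t^m\hat u_i)^{-1}$ followed by 1. The ratio for $f$ equals the ratio for $F_t$.

Choose $\bar t$ so small that, for $0<t\le\bar t$ and $\hat u\in\mathcal K$, Lemma 5.1 applies to $F_t$ and $J$. We also require $t^+\equiv t+t^{m+\iota}e$ to be positive and to satisfy
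$$(t/t^+)^m\le2,\qquad\big((t/t^+)^m-1\big)\|\hat u+d\|\le\varepsilon\tag{11}$$
for all steps covered by that lemma.

*An invariant region.* Let $\hat u^k=u^k/t_k^m$, $\lambda_k=\beta_k/(\gamma St_k^m)$ and $\tilde\lambda_k=\tilde\beta_k/(\gamma St_k^m)$. We claim that the conditions
$$0<t_k\le\bar t,\qquad\hat u^k\in\mathcal K,\qquad\Gamma^{-2}\le\lambda_k\le2\Gamma^2\lambda_*\tag{12}$$
pass from $k$ to $k+1$. They imply $\tilde\lambda_k\in[1/\Lambda,\Lambda\lambda_*]$, so Lemma 5.1 applies. In particular $0<t_{k+1}\le t_k$.

If $\beta_{k+1}\ge\beta_k$, then $\lambda_{k+1}\ge\lambda_k$. Otherwise $r_k\le\theta_2$, so $\tilde\lambda_k>1$, and Proposition 2.1(c) gives $\lambda_{k+1}\ge\Gamma^{-2}$. Thus the lower bound on $\lambda_k$ persists.

An unsuccessful iteration clearly preserves the other conditions. At a successful iteration we have $\tilde\lambda_k<\lambda_*$. Lemma 5.1 and (11) then give $\hat u^{k+1}\in\mathcal K$ and $\lambda_{k+1}\le2\Gamma^2\tilde\lambda_k<2\Gamma^2\lambda_*$. The claim is proved.

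For $\beta_0\le\beta^*\equiv\gamma S\bar t^m$, the conditions
$$t_0>0,\qquad\hat u^0\in\operatorname{int}\mathcal K,\qquad1<\lambda_0<\lambda_*$$
define a nonempty open set of starting points satisfying (12). In case (a) these points are positive if $\bar t$ is small.

*The rate.* By (12), $t_{k+1}\ge t_k-C_2t_k^{m+\iota}$ for a constant $C_2$. Together with (11), this shows that $t_k^{-(m+\iota-1)}$ has bounded increments. Hence
$$t_k\ge c'k^{-1/(m+\iota-1)}$$
for some $c'>0$. Moreover,
$$f(x^k)=\frac\gamma\ell t_k^\ell+\mathcal O(t_k^{4m})\ge\frac\gamma{2\ell}t_k^\ell$$
if $\bar t$ is small. The quotient $\ell/(m+\iota-1)$ equals 3 in case (a) and $3+4/(m-1)$ in case (b). Since $\|x^k-x^*\|\ge t_k$, all the lower bounds follow.

There are infinitely many successful iterations, since otherwise $\lambda_k\to0$. Each reduces $t_k$ by at least $\varepsilon t_k^{m+\iota}$. So $t_k\to0$ and $f(x^k)\to f^*$. The upper bound in (a) now follows from Theorem 3.2. □

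Part (a) covers the algorithm of Ref. [11] whenever $\bar\beta\le\beta^*$. In that example neither the objective values nor the iterates converge linearly.

### 5.2. Unrestricted enlargements and the best radius

Theorem 5.3 uses the bound $\beta_{k+1}\le\Gamma\beta_k$. We now consider two Euclidean methods without it. The *unrestricted method* is Algorithm 1 with $\bar\beta=\infty$ and no upper bound on $\beta_{k+1}$ in step (c). The *best radius method* moves at each iteration to a point of least objective value among the trust region steps of all radii.

**Theorem 5.4.** *Let $\theta_1,\theta_2,\Gamma$ be given. For every sufficiently large $n\equiv1\pmod{16}$ there are a coercive convex quartic $f$ on $\mathbb R^n$, with rational coefficients of $\mathcal O(n)$ bits, and a nonempty open set of starting points from which*
$$f(x^k)-f^*>\tfrac12\big(f(x^0)-f^*\big)\qquad\text{for all }k\le2^{n/10}.$$
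*This holds for every run of the unrestricted method with $\beta_0\ge1$, and for the best radius method.*

*Proof.* Let $n=2N+1$, $\alpha=\gamma^2S^{-5}$ and $f(u,v)=G(u)+\frac12\alpha v^2$. The coefficients have the stated size. We treat $\beta_0\ge\gamma S$; rescaling the variables by the integer $\gamma S$ then gives the statement.

Put $\bar v=\gamma/\alpha$ and $\mu=\gamma_0^{2/3}$, so that $2\le\mu\le\lambda_*$. Start with
$$u^0\in\operatorname{int}\mathcal K(\mu+1)\subseteq\mathcal K,\qquad|v^0/\bar v-1|<\frac1{2N}.$$
As long as $|v^k/\bar v-1|\le1/N$, the function $f(u,v^k+\cdot)$ has the form (7) up to a constant, with $\gamma'=\alpha v^k$. We claim that during this time $u^k\in\mathcal K$ and every accepted step has length $\mathcal O(\gamma S)$.

For the unrestricted method, Propositions 2.1(c) and 4.3(a) keep $\beta_k\ge\gamma S/\Gamma^2$. By parts (b) and (d) of Proposition 4.3, an accepted step has $\lambda<\lambda_*$. Part (c) then keeps $u^k$ in $\mathcal K$.

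For the best radius method we show that $u^k$ stays in $\mathcal K(\mu+1)$. On that set, Lemma 4.2 bounds $U$ with $\bar\sigma=\mu+1\le\frac32\mu$. By (8), the choice $\lambda=\mu$ reduces $f$ by
$$S^4\big[\tfrac34\mu^4-\tfrac14+\tfrac{65}{324}U+o(1)\big].$$
Since $G\ge-3N/2$, a step with $\lambda\le1/\Lambda$ reduces $f$ by at most $S^4[\mu^3/\Lambda+U/4+o(1)]$. This is smaller, because
$$\frac{\mu^3}\Lambda+\frac{16}{324}U\le\frac{\mu^4}4+\frac4{65}\Big(1+\frac{81}{16}\mu^4\Big)+o(1)<\frac34\mu^4-\frac12 .$$
Steps with $\lambda>\frac12\sqrt S$ increase $f$. On the remaining range, (8) shows that the best choice is $\lambda=\mu+o(1)$, since $\mu$ is the unique maximizer of $\mu^3\lambda-\lambda^4/4$. Hence $W<\mu+1$, and Lemma 4.1(a) completes the proof of the claim.

Each iteration therefore changes $v^k/\bar v$ by $\mathcal O(\gamma S/\bar v)=\mathcal O(1/S)$. Since $2^{n/10}\le2S^{4/5}$, the condition $|v^k/\bar v-1|\le1/N$ persists for all $k\le2^{n/10}$. For these $k$,
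$$f(x^k)-f^*\ge\tfrac12\alpha(v^k)^2=\tfrac12S^5(1+o(1)).$$
On the other hand, $f(x^0)-f^*=\frac12S^5(1+o(1))$, because $G(u^0)-\min G=\mathcal O(S^4)$. □

Theorem 5.4 concerns a family of problems of growing dimension. We do not know the asymptotic rate of its two methods on a fixed convex polynomial.

## Appendix A

This appendix proves Lemma 4.1.

Write $z_j=z_j(y)$ and $z_j^+=z_j(y^+)=z_{j+1}(y')$. We have
$$Sz_j=a_1y_{j+1}+a_2y_{j+2}+a_3y_{j+3},\qquad(a_1,a_2,a_3)=(-\tfrac23\xi,\ \xi-\tfrac23,\ 1).$$
With $\nu'=\nu S^{-4}$, the equations of a $\nu$-step are
$$(3y_j^2+3z_j^2+\kappa+\nu')\,y_j^+=1+2y_j^3-6y_jz_j(z_j^+-z_j)+\nu'y_j-R_j/S,\tag{A.1}$$
$$(3w_j^2+3z_j^2+\nu)\,w_j^+=1+2w_j^3-6w_jz_j(z_j^+-z_j)+\nu w_j.\tag{A.2}$$
Here $R_j=a_1\rho_{j-1}+a_2\rho_{j-2}+a_3\rho_{j-3}$, and
$$\rho_j=-4z_j^3+3(2z_j^2+y_j^2+w_j^2)z_j^++6z_j\big[y_j(y_j^+-y_j)+w_j(w_j^+-w_j)\big]\tag{A.3}$$
is the linearized derivative of (2) with respect to $z_j$.

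The constants $c_\xi,c_\kappa,c_{-3},c_{-2},c_{-1}$ are arbitrary fixed numbers until they are chosen in Steps 4 and 5. The formulas that determine them involve only $\xi_0$.

*Step 1: the signals.* In this step we use only that $|y_j-\hat y_j|\le\delta$ in the tail and $|y_j-p_j|\le\delta$ in the head. These bounds give $E_1=S+\mathcal O(\delta)$ and
$$E_j=\frac1{3\hat y_{j-1}^2}+\mathcal O(\delta)\qquad(2\le j\le N-4).$$
So $E_2$ and $E_3$ are $\mathcal O(\delta)$, and $E_j=\mathcal O(1)$ for all $j\ne1$. Also, $E_0$ and $E_{-1}$ are within $\mathcal O(\delta)$ of $-\frac23p_{-1}$ and $p_{-1}-\frac23$. Consequently,
$$z_j=\zeta_j+\eta_j/S+\mathcal O(\delta/S)\ \text{ in the head},\qquad z_j=\mathcal O(1/S)\ \text{ in the tail}.\tag{A.4}$$
Here $\eta_{-3}$ and $\eta_{-2}$ depend only on $\xi_0$, while $\eta_{-1}=c_\xi$ and $\eta_0=0$.

*Step 2: an a priori bound.* Put $M_j=\hat y_j$ in the tail and $M_j=1$ in the head. By (4) and (5), the numbers $y_j$, $w_j$, $M_{j-1}$, $M_{j-2}$ and $M_{j-3}$ are all $\mathcal O(M_j)$. Let
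$$Z=1+\max_j|z_j^+|,\qquad B=1+\max_j|\rho_j|/M_j^2,$$
so that $R_j=\mathcal O(BM_j^2)$.

For $j\ne0$, the coefficients on the left of (A.1) and (A.2) are at least positive multiples of $M_j^2$ and $1+w_j^2$, respectively. Hence
$$y_j^+=\mathcal O(M_j+Z+B/S),\qquad w_j^+=\mathcal O(M_j+Z)\qquad(j\ne0).$$
Since $y_0$ and $z_0$ are $\mathcal O(1/S)$, equation (A.1) gives $y_0^+=\mathcal O(S+Z+B)$. Since $6|z_0w_0|\le h$, equation (A.2) gives $z_0w_0w_0^+=\mathcal O(Z)$.

Substituting these bounds into the definition of $z^+$ and into (A.3), we obtain
$$Z=\mathcal O\big(1+(Z+B)/S\big),\qquad B=\mathcal O(Z+B/S).$$
Thus $Z$ and $B$ are $\mathcal O(1)$.

*Step 3: the tail.* Equations (A.1), (A.2) and (A.4) now give statement (c). By the properties of $\psi$, for $1\le j\le N-5$,
$$|y'_{j+1}-\hat y_{j+1}|\le\tfrac23\delta+\mathcal O(1/S),\qquad1-\mathcal O(1/S)\le w'_{j+1}\le\hat w_{j+1}+\tfrac23\delta+\mathcal O(1/S).$$
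So the inequalities (5) with indices $2,\dots,N-4$ hold strictly. Since $y_{-4}$ and $w_{-4}$ equal $1+\mathcal O(\delta)$ and $\psi'(1)=0$, both $y'_{-3}$ and $w'_{-3}$ equal $1+\mathcal O(1/S)$.

Equation (A.1) with $j=0$ gives $y'_1=S+\mathcal O(1)$, and the head of $y'$ is bounded. Hence $E_1(y')=S+\mathcal O(1)$, and every other $E_j(y')$ is $\mathcal O(1)$. Therefore
$$z_j^+=\zeta_{j+1}+\mathcal O(1/S)\quad(j=-3,-2,-1),\qquad z_j^+=\mathcal O(1/S)\quad\text{otherwise}.\tag{A.5}$$
This proves (d). Statement (b) follows from (A.2) with $j=0$. In particular $w'_1>1$.

*Step 4: the head of $w$ and the jump of $y$.* The map $\Psi$ is smooth near the three points in (3). For $j=-3,-2,-1$, relations (A.1), (A.2), (A.4) and (A.5) thus give
$$y'_{j+1}=p_{j+1}+\mathcal O(1/S),\qquad w'_{j+1}=p_{j+1}+\mathcal O(N^{j+4}/S).$$
The tolerance in (5) grows by a factor $N$ from one head index to the next. So all head inequalities for $w'$ hold strictly.

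By (A.3), $\rho_j=\mathcal O(1/S)$ for $-7\le j\le-4$. For $-3\le j\le-1$, the number $\rho_j$ is within $\mathcal O(N^3/S)$ of a constant depending only on $\xi_0$. Hence
$$R_j=R_j^\circ+\mathcal O(N^3/S)\qquad(-4\le j\le0),$$
where the $R_j^\circ$ depend only on $\xi_0$, and $R_{-4}^\circ=0$.

Choose $c_\kappa=R_0^\circ$. Since $y_0^2+z_0^2=\mathcal O(N^8S^{-3})$, equation (A.1) gives
$$y'_1=S\,\frac{1-c_\kappa/S+\mathcal O(N^3S^{-2})}{1-c_\kappa/S+\mathcal O(N^8S^{-2})}=S+\mathcal O(N^8/S)=S+o(\delta).$$
This is the required strict inequality for $y'_1$. It also shows that Step 1 applies to $y'$. Therefore
$$z_j^+=\zeta_{j+1}+\eta_{j+1}/S+\mathcal O(\delta/S),\qquad j=-3,-2,-1.$$

*Step 5: the head of $y$.* Equation (A.1) with $j=-4$ gives
$$y'_{-3}=1-\frac1{3S}+\mathcal O(\delta^2).$$
Since $\delta^2=S^{-3/2}$, we choose $c_{-3}=-1/3$. For $j=-3,-2,-1$, a first order expansion of (A.1) gives
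$$y'_{j+1}=p_{j+1}+c'_{j+1}/S+\mathcal O(N^{j+4}S^{-3/2}),$$
where
$$c'_{j+1}=\nabla\Psi(p_j,\zeta_j,\zeta_{j+1})^{\mathrm T}(c_j,\eta_j,\eta_{j+1})-\frac{p_{j+1}+R_j^\circ}{3p_j^2+3\zeta_j^2}.$$

Set $c_{-2}=c'_{-2}$ and then $c_{-1}=c'_{-1}$. The first of these does not depend on $c_\xi=\eta_{-1}$, and the second is affine in $c_\xi$ with slope $-1$. Hence $c'_0$ is affine in $c_\xi$, with slope
$$\frac{d}{d\xi}\Psi(\tfrac32-\xi,\xi,0)\Big|_{\xi=\xi_0}=\frac{g'(\xi_0)}{3p_{-1}^2+3\xi_0^2}\ne0 .$$
Choose $c_\xi$ so that $c'_0=0=c_0$. All head inequalities for $y'$ then hold strictly for large $N$, which completes the proof of (a). □
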